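\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}[1]{\mathcal{K}_1(\mathbb{P}_{#1}^d)}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sharp Approximation Rates for Shallow ReLU$^k$ Neural Networks on Convex Functions via the Radon Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well shallow ReLU$^k$ networks approximate convex Lipschitz functions on the unit ball of $\R^d$, $d\geq 2$. For every $k\geq 1$, the worst-case error with $n$ neurons has exact order $n^{-(3d+1)/(2d^2)}$ in $L_2$ and $n^{-(d+1)/(2d^2)}$ in $W^1(L_2)$, with no restriction on the weights. The $L_2$ exponent is strictly larger than the exponent $3/(2d)$ supplied by Sobolev regularity. It is strictly smaller than the metric entropy exponent $2/d$, which deep networks attain. We also find the exponent in $L_p$, for all $2\leq p\leq\infty$ if $d\leq 3$ and for $2\leq p\leq 2d+2$ if $d\geq4$, and we show that uniform accuracy $\epsilon$ costs a variation norm of exact order $\epsilon^{-(d-1)/2}$. The upper bounds control the Radon transform of a convex function by its Monge--Amp\`ere mass. The lower bounds use the range theorem for the Radon transform to build a test function which annihilates any given network.
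\end{abstract}

\section{Introduction}
Let $d\geq 2$, let $\B_R\subset\R^d$ be the open ball of radius $R$ about the origin, and put $\Omega=\B_1$. The shallow ReLU$^k$ networks of width $n$ form the set
\begin{equation}
\Sigma_n^k:=\Big\{\sum_{i=1}^n a_i\sigma_k(\omega_i\cdot x+b_i):\ a_i,b_i\in\R,\ \omega_i\in\R^d\Big\},
\end{equation}
where $\sigma_k(t)=t^k$ for $t>0$ and $\sigma_k(t)=0$ otherwise. We ask how well these networks approximate the class
\begin{equation}
\cC:=\{f:\Omega\to\R:\ f\text{ is convex and $1$-Lipschitz},\ f(0)=0\}.
\end{equation}
For a normed space $X$ of functions on $\Omega$, the quantities of interest are
\begin{equation}\label{problem}
E_n^k(f)_X:=\inf_{f_n\in\Sigma_n^k}\|f-f_n\|_X,\qquad E_n^k(\cC)_X:=\sup_{f\in\cC}E_n^k(f)_X.
\end{equation}
The approximants are not required to be convex. Any rate for $\cC$ therefore extends to differences of convex Lipschitz functions, and in particular to Lipschitz semiconcave functions. This is the natural regularity of value functions in optimal control and of solutions of convex Hamilton--Jacobi equations \cite{CS}. Optimal transport maps for the quadratic cost are gradients of convex functions \cite{Brenier}, which is one reason to consider $X=W^1(L_2)$ as well as $X=L_p$.

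We first recall the available upper bounds. Mao, Siegel and Xu \cite{MSX} used the Radon transform to prove that
\begin{equation}\label{sobolev-rate}
E_n^k(f)_{L_p}\leq C\|f\|_{W^t(L_p(\Omega))}\,n^{-t/d},\qquad 2\leq p\leq\infty,\quad 0<t\leq k+\tfrac{d+1}{2},
\end{equation}
extending \cite{DOP,Petrushev} for $p=2$ and \cite{Bach,YZ} for $p=\infty$. The gradient of $f\in\cC$ is bounded and has bounded variation. Hence $\cC$ is bounded in $W^t(L_2)$ for $t<3/2$, and the function $|x_1|$ shows that this fails for $t=3/2$. Thus \eqref{sobolev-rate} gives every exponent below $3/(2d)$ in $L_2$, and the exponent $1/d$ in $L_\infty$. A convex function also has two derivatives in the sense of measures. This is smoothness of $L_1$ type, however, which lies in the regime left open in \cite{MSX}.

As for lower bounds, every element of $W^2(L_\infty)$ is a difference of convex Lipschitz functions. The VC-dimension bound recalled in \cite{MSX} therefore gives $E_n^k(\cC)_{L_p}\geq c(n\log n)^{-2/d}$. The metric entropy numbers of $\cC$ also decay like $n^{-2/d}$ \cite{Bronshtein,GS}, so the size of $\cC$ alone gives no stronger obstruction. Lower bounds which use the geometry of the parameter space have recently been proved for Besov classes under a bound on the outer weights \cite{Wang}, and for smooth targets under a separation condition on the inner weights \cite{LMX}. We know of no earlier work which closes the gap between the exponents $3/(2d)$ and $2/d$. We show that neither is correct; see Table \ref{table}.

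\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & $W^1(L_2)$ & $L_2$ & $L_p$, $2<p\leq 2d+2$ & $L_\infty$\\
\hline
$d=2$ & $3/8$ & $7/8$ & $7/8$ & $7/8$\\
\hline
$d=3$ & $2/9$ & $5/9$ & $5/9$ & $5/9$\\
\hline
$d\geq 4$ & $\frac{d+1}{2d^2}$ & $\frac{3d+1}{2d^2}$ & $\frac{d+1+(d-1)/p}{d^2-d+1+2(d-1)/p}$ & between $\frac{d+2}{d^2}$ and $\frac{d+1}{d^2-d+1}$\\
\hline
\end{tabular}
\caption{The decay exponent of $E_n^k(\cC)_X$ for any $k\geq1$. The first two columns are exact orders, and the last two hold up to logarithmic factors.}\label{table}
\end{table}

Like \cite{MSX}, we pass through the variation space $\cK{k}$. Its unit ball is the closed symmetric convex hull in $L_2(\Omega)$ of the dictionary $\mathbb{P}_k^d=\{\sigma_k(\omega\cdot x-b):|\omega|=1,\ |b|\leq1\}$. Siegel \cite[Theorem 3]{Siegel} proved with discrepancy methods that for integers $0\leq m\leq k$,
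\begin{equation}\label{variation-rate}
E_n^k(g)_{W^m(L_\infty)}\leq C\|g\|_{\cK{k}}\,n^{-\frac12-\frac{2(k-m)+1}{2d}}
\end{equation}
(see \cite{MaSX} for $k=0$). Convex functions need not belong to the variation space. Our first result measures how far from it they can be.

\begin{theorem}\label{thm-variation}
For every $f\in\cC$ and $0<\epsilon\leq1$ there is a function $g$ with
\begin{equation}
\|f-g\|_{L_\infty(\Omega)}\leq\epsilon,\qquad \|f-g\|_{W^1(L_2(\Omega))}\leq C\epsilon^{1/2},\qquad \|g\|_{\cK{1}}\leq C\epsilon^{-\frac{d-1}{2}}.
\end{equation}
Conversely, for every sufficiently small $\epsilon$ there is an $f\in\cC$ such that $\|f-g\|_{L_\infty(\Omega)}\leq\epsilon$ forces $\|g\|_{\cK{1}}\geq c\,\epsilon^{-(d-1)/2}$.
\end{theorem}

We obtain rates by applying \eqref{variation-rate} to $g$ and \eqref{sobolev-rate} to $f-g$. Our main result is that these rates are exact.

\begin{theorem}\label{thm-main}
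Let $d\geq2$ and $k\geq1$. For all $n\geq1$,
\begin{equation}
E_n^k(\cC)_{L_2}\eqsim n^{-\frac{3d+1}{2d^2}},\qquad E_n^k(\cC)_{W^1(L_2)}\eqsim n^{-\frac{d+1}{2d^2}}.
\end{equation}
\end{theorem}

For $p>2$ the behaviour changes between dimensions three and four. Define
\begin{equation}
\gamma_p:=\frac{3d+1}{2d^2}\quad\text{if }d\leq3,\qquad \gamma_p:=\frac{d+1+(d-1)/p}{d^2-d+1+2(d-1)/p}\quad\text{if }d\geq4.
\end{equation}

\begin{theorem}\label{thm-p}
Let $k\geq1$, $n\geq2$ and $2<p\leq\infty$. If $d\leq3$ or $p\leq 2d+2$, then
\begin{equation}
c\,n^{-\gamma_p}(\log n)^{-1}\leq E_n^k(\cC)_{L_p}\leq C\,n^{-\gamma_p}(\log n)^5.
\end{equation}
If $d\geq4$, the lower bound also holds for $p>2d+2$, and $E_n^k(\cC)_{L_\infty}\leq Cn^{-(d+2)/d^2}(\log n)^5$.
\end{theorem}

We do not determine the uniform exponent for $d\geq4$. Our two bounds on it differ by less than $d^{-3}$.

The Sobolev rates \eqref{sobolev-rate} agree with the metric entropy of the class being approximated. Theorem \ref{thm-main} shows that this agreement fails for convex functions, by a power of $n$, in every dimension $d\geq2$. It also quantifies the benefit of depth. Every $f\in\cC$ is uniformly within $Cn^{-2/d}$ of a maximum of $n$ affine functions \cite{Dudley,BI}, and such a maximum is a ReLU network with $O(n)$ neurons and $O(\log n)$ layers. So $O(\epsilon^{-d/2})$ neurons give a deep network accuracy $\epsilon$. A shallow network needs order $\epsilon^{-2d^2/(3d+1)}$ neurons, roughly $\epsilon^{-2d/3}$, and raising $k$ does not help.

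The extremal functions suggest where the exponent comes from. A convex Lipschitz function can have a kink of size $r$ along each of about $r^{-d}$ disjoint spheres of radius $r$. The tangent hyperplanes of one sphere form a hypersurface in the $d$-dimensional space of hyperplanes, and $r^{-d}$ such hypersurfaces fill that space at resolution $h=r^d$. A network with far fewer than $h^{-d}$ neurons cannot resolve these kinks at scale $h$. This leaves an $L_2$ error of order $r^{1/2}h^{3/2}=h^{(3d+1)/(2d)}$.

Several ideas in the proofs come from earlier work. The Radon description of the variation norm is due to \cite{Ongie,PN}. Variation norms have been bounded by summing over isotropic bumps in \cite{LW}. We use anisotropic bumps adapted to $f$, which play the role of cap coverings in convex geometry \cite{ELR,AAFM}. We construct them from a logarithmic Laplace transform, whose relevant properties go back to Klartag \cite{Klartag} and Bubeck and Eldan \cite{BE}. Oscillating spherical shells were used as hard functions by Eldan and Shamir \cite{ES}. Lemma \ref{lem-cutoff} is closely related to Vyb\'iral's Schur product method for quadrature lower bounds \cite{Vybiral}.

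Section \ref{sec-radon} collects the facts we need about the Radon transform. Section \ref{sec-decomp} decomposes convex functions and proves the first half of Theorem \ref{thm-variation}. Sections \ref{sec-upper} and \ref{sec-lower} prove the upper and lower bounds, and Section \ref{sec-conclusion} lists what remains open. Constants $c,C>0$, and those implicit in $\eqsim$, depend only on $d,k,p$ and on any subscripts.

\section{The Radon Transform}\label{sec-radon}
For $g\in L_1(\R^d)$ and for functions $G$ on $S^{d-1}\times\R$, the Radon transform and its adjoint are
\[
\cR g(\omega,b)=\int_{\omega\cdot x=b}g(x)\,dx,\qquad \cR^*G(x)=\int_{S^{d-1}}G(\omega,\omega\cdot x)\,d\omega.
\]
We call $G$ even if $G(-\omega,-b)=G(\omega,b)$. With $\hat g(\xi)=\int e^{-i\xi\cdot x}g(x)dx$, the Fourier slice theorem says that the Fourier transform of $\cR g(\omega,\cdot)$ is $t\mapsto\hat g(t\omega)$. Let $H_d$ be the multiplier $\frac12(2\pi)^{1-d}|t|^{d-1}$ in the variable $b$. Passing to polar coordinates gives $g=\cR^*H_d\cR g$ for Schwartz functions $g$. It also gives, for $g\in L_1$ and real $\tau$,
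\begin{equation}\label{plancherel}
\big\||D|^\tau g\big\|_{L_2(\R^d)}=c_d\big\||D_b|^{\tau+(d-1)/2}\cR g\big\|_{L_2(S^{d-1}\times\R)}.
\end{equation}
Applying Taylor's formula to $H_d\cR g(\omega,\cdot)$ in the inversion formula, as in \cite[Section 3]{MSX}, shows that Schwartz functions satisfy
\begin{equation}\label{variation-radon}
\|g\|_{\cK{k}}\leq C\Big(\|\partial_b^{k+1}H_d\cR g\|_{L_1(S^{d-1}\times[-1,1])}+\|g\|_{L_2(\Omega)}\Big).
\end{equation}
We will also use the dual form of the Oberlin--Stein inequality \cite{OS},
\begin{equation}\label{oberlin-stein}
\|\cR^*G\|_{L_{d+1}(\R^d)}\leq C\|G\|_{L_{(d+1)/d}(S^{d-1}\times\R)}.
\end{equation}

Write $|g|_{\cR}:=\|\partial_b^2H_d\cR g\|_{L_1(S^{d-1}\times\R)}$. For a bump adapted to an ellipsoid, this seminorm is controlled by the shortest axis alone.

\begin{lemma}\label{lem-bump}
Let $\phi\in C_c^\infty(\B_1)$, let $T$ be a positive definite matrix, and let $g(x)=\phi(T(x-x_0))$. Then $|g|_{\cR}\leq C\|T\|\,\|\phi\|_{C^{d+2}}$.
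\end{lemma}
\begin{proof}
Let $\Psi_\eta=\partial_b^2H_d\cR\phi(\eta,\cdot)$. Its Fourier transform is a constant times $|t|^{d+1}\hat\phi(t\eta)$. This function and its derivative have $L_2$ norm at most $C\|\phi\|_{C^{d+2}}$, so $\|\Psi_\eta\|_{L_1(\R)}\leq C\|\phi\|_{C^{d+2}}$.

Given $\omega$, put $\tau=|T^{-1}\omega|$ and $\eta=T^{-1}\omega/\tau$. A change of variables gives $\cR g(\omega,b)=(\tau\det T)^{-1}\cR\phi(\eta,(b-\omega\cdot x_0)/\tau)$. The operator $\partial_b^2H_d$ is homogeneous of order $d+1$, and $d\eta=(\tau^d\det T)^{-1}d\omega$. Hence
\[
|g|_{\cR}=\int_{S^{d-1}}\frac{\|\Psi_\eta\|_{L_1}}{\tau^{d+1}\det T}\,d\omega=\int_{S^{d-1}}|T\eta|\,\|\Psi_\eta\|_{L_1}\,d\eta. \qedhere
\]
\end{proof}

For the lower bounds we need the range and support theorems of Helgason \cite[Chapter I, \S2]{Helgason}.

\begin{theorem}[Range Theorem]\label{thm-range}
Let $G\in C^\infty(S^{d-1}\times\R)$ be even and vanish for $|b|\geq R$. Suppose that for each integer $j\geq0$ the moment $\int G(\omega,b)b^j\,db$ is the restriction of a homogeneous polynomial of degree $j$. Then $G=\cR\psi$ for a smooth function $\psi$ supported in $\overline{\B_R}$.
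\end{theorem}

For a function $G$ with the symmetry
\begin{equation}\label{parity}
G(-\omega,-b)=(-1)^{k+1}G(\omega,b),
\end{equation}
we define $\psi_G:=\cR^*H_d\partial_b^{k+1}G$.

\begin{lemma}\label{lem-range}
Let $G$ be a finite sum of products $Y(\omega)q(b)$, where $Y$ is a polynomial of degree at most $L$ and $q\in C^{d+k+2}(\R)$ vanishes for $|b|\geq1$. Suppose that \eqref{parity} holds and that $\int G(\omega,b)b^jdb=0$ for $0\leq j\leq L$. Then $\psi_G$ is continuous and supported in $\overline\Omega$, and for all $(\omega,b)\in S^{d-1}\times\R$,
\begin{equation}\label{test-identities}
\cR\psi_G=\partial_b^{k+1}G,\qquad \int\psi_G\,dx=0,\qquad \int\psi_G(x)\sigma_k(\omega\cdot x-b)\,dx=(-1)^{k+1}k!\,G(\omega,b).
\end{equation}
\end{lemma}
\begin{proof}
Let $G_\delta$ be the convolution of $G$, in $b$, with an even mollifier supported in $[-\delta,\delta]$. Then $\partial_b^{k+1}G_\delta$ is smooth and even. Its $j$-th moment vanishes for $j\leq L$. For $j>L$ it is a polynomial of degree less than $j$ and of parity $(-1)^j$, so it agrees on the sphere with a homogeneous polynomial of degree $j$. By Theorem \ref{thm-range} and the inversion formula, $\psi_{G_\delta}$ is supported in $\overline{\B_{1+\delta}}$ and has Radon transform $\partial_b^{k+1}G_\delta$.

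The Fourier transform of $H_d\partial_b^{k+1}G(\omega,\cdot)$ is $O((1+|t|)^{-2})$, so $\psi_{G_\delta}\to\psi_G$ uniformly as $\delta\to0$. This proves the support statement and the first identity. The other two follow by integrating by parts in $b$.
\end{proof}

The identities \eqref{test-identities} also hold if $G$ satisfies \eqref{parity} and its Fourier transform in $b$ belongs to $C_c^\infty(S^{d-1}\times(\R\setminus\{0\}))$. In that case $\psi_G$ is the Schwartz function with $\hat\psi_G(t\omega)=(it)^{k+1}\hat G(\omega,t)$.

\section{Convex Functions and the ReLU Variation Space}\label{sec-decomp}
All of our upper bounds rest on the following decomposition.

\begin{proposition}\label{prop-decomp}
Let $f\in\cC$. There are functions $v_\epsilon\in C_c^\infty(\B_2)$, indexed by $\epsilon=1,\frac12,\frac14,\dots$, such that
\begin{equation}\label{three-bounds}
\|v_\epsilon\|_{L_\infty}\leq C\epsilon,\qquad \|v_\epsilon\|_{W^1(L_2)}\leq C\epsilon^{1/2},\qquad |v_\epsilon|_{\cR}\leq C\epsilon^{-\frac{d-1}{2}}.
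\end{equation}
Their sum is $C$-Lipschitz on $\R^d$ and equals $f$ on $\Omega$.
\end{proposition}

Extend $f$ to a convex $1$-Lipschitz function on $\R^d$ by taking the supremum of its supporting affine functions. Put $F(x)=f(x)+|x|^2/2$ and let $F^*(y)=\sup_x(x\cdot y-F(x))$. Since $F$ is $1$-strongly convex, $F^*$ is finite and has a $1$-Lipschitz gradient. Since $f(x)\leq|x|$, we have $F^*(y)\geq(|y|-1)_+^2/2$. The function
\begin{equation}
\Phi(x,\beta):=\log\int_{\R^d}e^{\beta(x\cdot y-F^*(y))}\,dy
\end{equation}
is therefore smooth on $\R^d\times(0,\infty)$. For fixed $\beta$ define
\[
w_\beta(x):=\beta^2\partial_\beta^2\Phi(x,\beta),\qquad A(x):=D_x^2\Phi(x,\beta),\qquad |z|_x^2:=z^TA(x)z.
\]

\begin{lemma}\label{lem-metric}
The following hold for $\beta\geq1$, with constants independent of $f$ and $\beta$.
\begin{itemize}
\item[(a)] $|F(x)-\partial_\beta\Phi(x,\beta)|\leq C/\beta$. Moreover, $\|\partial_\beta\Phi(\cdot,1)\|_{C^j(\B_3)}\leq C_j$ for all $j$.
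\item[(b)] $|D^jw_\beta(x)[z_1,\dots,z_j]|\leq C_j|z_1|_x\cdots|z_j|_x$ for all $j\geq0$.
\item[(c)] $|z|_x\geq|z|$. There is a $c_0\in(0,1]$ such that $|z|_x\leq c_0$ implies $\frac12|\cdot|_x\leq|\cdot|_{x+z}\leq2|\cdot|_x$.
\item[(d)] $\int_{\B_3}\tr A\,dx\leq C\beta$ and $\int_{\B_3}\det A\,dx\leq C\beta^d$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $x$ and let $V(y)=\beta(F(x)+F^*(y)-x\cdot y)$. This is a convex function with minimum $0$, attained at any subgradient $y_0$ of $F$ at $x$. Let $y$ be a random vector with density proportional to $e^{-V}$. Convexity gives $V(y_0+z/2)\leq V(y_0+z)/2$. Hence $\int e^{-V/2}\leq2^d\int e^{-V}$, that is,
\begin{equation}\label{V-moments}
\E e^{V/2}\leq2^d.
\end{equation}
For $|x|\leq3$, the lower bound on $F^*$ gives $|y|\leq C+V/\beta$, so all moments of $|y|$ are bounded as well. Differentiating under the integral, we find
\[
\partial_\beta\Phi=F(x)-\beta^{-1}\E V,\qquad \nabla_x\Phi=\beta\,\E y,\qquad |z|_x^2=\operatorname{Var}(\beta z\cdot y).
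\]
The first formula proves the first part of (a). The $x$-derivatives of $\partial_\beta\Phi(x,1)$ are polynomials in the joint moments of $y$ and $F(x)-V$, which proves the second part.

Next let $|z|_x=1$ and $Y=\beta z\cdot(y-\E y)$. This is a log-concave random variable with mean zero and variance one, so $\E|Y|^j\leq C_j$ by Borell's lemma \cite{Borell}. We have
\[
\Phi(x+tz,(1+\tau)\beta)=\Phi(x,\beta)+\tau\beta F(x)+t(1+\tau)\beta z\cdot\E y+\log\E e^{-\tau V+t(1+\tau)Y}.
\]
Each derivative of the last term at $t=\tau=0$ is a universal polynomial in the joint moments of $V$ and $Y$, and is therefore bounded. The other terms on the right are annihilated by $\partial_\tau^2$ and by $\partial_t^2$. Applying $\partial_t^j\partial_\tau^2$ and polarizing proves (b). Applying $\partial_t^3$ and polarizing gives
\begin{equation}\label{self-concordance}
|D_x^3\Phi(x,\beta)[z,z',z']|\leq C|z|_x|z'|_x^2.
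\end{equation}

By \eqref{self-concordance}, the function $t\mapsto|z|_{x+tz}^{-1}$ is $C$-Lipschitz. If $|z|_x\leq c_0$ with $c_0$ small, it follows that $|z|_{x+tz}\leq2c_0$ for $0\leq t\leq1$. A second use of \eqref{self-concordance} gives $|\frac{d}{dt}\log|z'|_{x+tz}|\leq Cc_0$, which proves the second part of (c). For the first part, let $|z|=1$. Since $\nabla V$ is $\beta$-Lipschitz, integration by parts gives
\[
1=\E\big[z\cdot(y-\E y)\,\partial_zV\big],\qquad \E(\partial_zV)^2=\E\,\partial_z^2V\leq\beta.
\]
By the Cauchy--Schwarz inequality, $\operatorname{Var}(z\cdot y)\geq1/\beta$. Thus $|z|_x^2\geq\beta\geq1$.

Finally, $|\nabla_x\Phi|\leq C\beta$ on $\overline{\B_3}$. The divergence theorem now bounds $\int_{\B_3}\tr A$. Since $\Phi$ is strictly convex in $x$, the map $\nabla_x\Phi$ is injective, so $\int_{\B_3}\det A$ is the volume of $\nabla_x\Phi(\B_3)$. This proves (d).
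\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-decomp}]
Fix $\zeta\in C_c^\infty(\B_2)$ with $\zeta=1$ on $\Omega$, and put $W_\beta=\zeta w_\beta$. Since $|z|\leq|z|_x$, the function $W_\beta$ also satisfies Lemma \ref{lem-metric}(b). In particular $|\nabla W_\beta|^2\leq C\tr A$, so
\begin{equation}\label{W-easy}
\|W_\beta\|_{L_\infty}\leq C,\qquad \|W_\beta\|_{W^1(L_2)}\leq C\beta^{1/2}.
\end{equation}

To bound $|W_\beta|_{\cR}$ we use the standard partition of unity for a slowly varying metric \cite[Section 1.4]{Hormander}. Write $\mathcal{E}(x,t)=\{x+z:|z|_x<t\}$. Choose a maximal family of points $x_\nu\in\B_2$ for which the ellipsoids $\mathcal{E}(x_\nu,c_0/10)$ are disjoint. This family is finite, and the ellipsoids lie in $\B_3$. By maximality and Lemma \ref{lem-metric}(c), the ellipsoids $\mathcal{E}(x_\nu,c_0/2)$ cover $\B_2$. By the same lemma and a comparison of volumes, no point lies in more than $C$ of the ellipsoids $\mathcal{E}(x_\nu,c_0)$.

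Let $T_\nu=A(x_\nu)^{1/2}$ and $\chi_\nu(x)=\chi(T_\nu(x-x_\nu))$, where $\chi\in C_c^\infty(\B_{c_0})$ is non-negative and equals $1$ on $\B_{c_0/2}$. Define $\phi_\nu\in C_c^\infty(\B_1)$ by
\[
\phi_\nu(T_\nu(x-x_\nu))=\frac{W_\beta(x)\chi_\nu(x)}{\sum_{\nu'}\chi_{\nu'}(x)}.
\]
The denominator is at least $1$ on $\B_2$, and the norms belonging to overlapping ellipsoids are comparable. So the product rule and Lemma \ref{lem-metric}(b) give $\|\phi_\nu\|_{C^{d+2}}\leq C$.

The ellipsoid $\mathcal{E}(x_\nu,c_0/10)$ has volume $c(\det A(x_\nu))^{-1/2}$, and $A$ is comparable to $A(x_\nu)$ on it. Lemma \ref{lem-bump}, the Cauchy--Schwarz inequality and Lemma \ref{lem-metric}(d) now give the key estimate
\begin{equation}\label{W-key}
|W_\beta|_{\cR}\leq C\sum_\nu(\tr A(x_\nu))^{1/2}\leq C\int_{\B_3}(\tr A)^{1/2}(\det A)^{1/2}\,dx\leq C\beta^{\frac{d+1}{2}}.
\end{equation}

By Lemma \ref{lem-metric}(a),
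\[
\zeta f=\zeta\Big(\partial_\beta\Phi(\cdot,1)-\frac{|x|^2}{2}\Big)+\int_1^\infty W_\beta\,\frac{d\beta}{\beta^2}.
\]
Set $v_\epsilon=\int_{1/\epsilon}^{2/\epsilon}W_\beta\,\beta^{-2}d\beta$, and add the first term on the right to $v_1$. That term is bounded in $C^{d+2}$, so Lemma \ref{lem-bump} applies to it. The bounds \eqref{three-bounds} follow from \eqref{W-easy} and \eqref{W-key}.
\end{proof}

\begin{proof}[Proof of the first half of Theorem \ref{thm-variation}]
Take $g=\sum_{\epsilon'\geq c\epsilon}v_{\epsilon'}$ with $c$ small. Use \eqref{variation-radon} with $k=1$, and sum the three geometric series in \eqref{three-bounds}.
\end{proof}

\section{Approximation Upper Bounds for Convex Functions}\label{sec-upper}
Rates pass from lower to higher powers of the ReLU.

\begin{lemma}\label{lem-degree}
Let $k\geq1$, and let $X$ be $L_p(\Omega)$ or $W^1(L_2(\Omega))$. Then $E_{kn}^k(g)_X\leq E_n^1(g)_X$. If $g$ is continuous on $\overline\Omega$, then also $E_{2n}^1(g)_{L_\infty}\leq E_n^0(g)_{L_\infty}$.
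\end{lemma}
\begin{proof}
A difference quotient of order $k-1$ of $\sigma_k/k!$ uses $k$ neurons. As the step tends to zero it converges to $\sigma_1$, both uniformly and locally in $W^1(L_2)$. This proves the first claim.

Given $S\in\Sigma_n^0$, choose a unit vector $e$ which is orthogonal to none of its non-zero inner weights. Then $S_\delta(x)=\int_0^1S((1-\delta)x+\delta te)\,dt$ belongs to $\Sigma_{2n}^1$. Moreover, $\|g-S_\delta\|_{L_\infty(\Omega)}\leq\|g-S\|_{L_\infty(\Omega)}+o(1)$ as $\delta\to0$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm-main}]
By Lemma \ref{lem-degree} we may take $k=1$. Let $g$ be as in Theorem \ref{thm-variation}. Apply \eqref{variation-rate} to $g$. For the $L_2$ bound, also apply \eqref{sobolev-rate} with $t=1$ and $p=2$ to $f-g$. This gives
\begin{align*}
E_{2n}^1(f)_{L_2}&\leq C\Big(\epsilon^{-\frac{d-1}{2}}n^{-\frac{d+3}{2d}}+\epsilon^{\frac12}n^{-\frac1d}\Big),\\
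E_{n}^1(f)_{W^1(L_2)}&\leq C\Big(\epsilon^{-\frac{d-1}{2}}n^{-\frac{d+1}{2d}}+\epsilon^{\frac12}\Big).
\end{align*}
The choice $\epsilon=n^{-(d+1)/d^2}$ balances both lines and gives the stated rates.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm-p}]
Again take $k=1$. Let $P_\lambda$, $\lambda=1,2,4,\dots$, be the usual radial Littlewood--Paley projections. The symbol of $P_1$ is supported in $|\xi|\leq2$, and for $\lambda\geq2$ the symbol of $P_\lambda$ is supported in $\lambda/2\leq|\xi|\leq2\lambda$. By Proposition \ref{prop-decomp},
\[
\Big\|f-\sum_{\epsilon\geq1/n}\ \sum_{\lambda\leq n}P_\lambda v_\epsilon\Big\|_{L_\infty(\Omega)}\leq\frac Cn.
\]
Fix one of these $O(\log^2n)$ terms, and write
\[
v=P_\lambda v_\epsilon,\qquad h=1/\lambda,\qquad \kappa=h^{d+1}\epsilon^{-d},\qquad e_p=E_{3n}^1(v)_{L_p}.
\]
Each exponent $\gamma$ in the theorem is less than $1$. It therefore suffices to prove $e_p\leq Cn^{-\gamma}\log n$, since summing then gives error $Cn^{-\gamma}\log^3n$ with $Cn\log^2n$ neurons. We claim that
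\begin{align}
e_p&\leq C\epsilon^{1-1/p}h^{2/p},\label{b1}\\
e_\infty&\leq C\epsilon^{-\frac{d-1}{2}}n^{-\frac{d+1}{2d}}\min\{h,n^{-1/d}\},\label{b2}\\
e_\infty&\leq Cn^{-1/2}h^{1-d/2}\epsilon^{1/2}\log n,\label{b3}\\
e_{2d+2}&\leq Cn^{-1/2}h^{1-d/2}\epsilon^{1/2}\kappa^{\frac{d}{2d+2}}.\label{b4}
\end{align}

We have $\|v\|_{L_\infty}\leq C\epsilon$ and $\|v\|_{L_2}\leq Ch\epsilon^{1/2}$. So the zero network gives \eqref{b1}.

For the other bounds, let $\Lambda(t)=(1-|t|)_+$ and $\Lambda_h=h^{-1}\Lambda(\cdot/h)$. Since $\hat\Lambda>0$ on $[-2,2]$, we can write $H_d\cR v=\rho*\Lambda_h$, with convolution in $b$, where $\rho$ has the same frequency support as $H_d\cR v$. Let $\mathcal{T}=S^{d-1}\times[-2,2]$. For $x\in\Omega$,
\begin{equation}\label{hat-representation}
v(x)=\int_{\mathcal{T}}\rho(\omega,b)\Lambda_h(\omega\cdot x-b)\,db\,d\omega.
\end{equation}
If $\lambda\geq2$, each of the functions $h^{-2}\rho$, $h^{-1}\partial_bH_d\cR v$ and $\partial_b^2H_d\cR v$ arises from $\partial_b^2H_d\cR v_\epsilon$ through a multiplier $\phi(ht)$ with a fixed $\phi\in C_c^\infty(\R)$. Each therefore has $L_1(\mathcal{T})$ norm at most $C\epsilon^{-(d-1)/2}$. If $\lambda=1$, the same bounds follow from \eqref{plancherel} and the Cauchy--Schwarz inequality. Now \eqref{variation-radon} and \eqref{variation-rate} for the degrees $0$ and $1$, together with Lemma \ref{lem-degree}, prove \eqref{b2}.

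Restrict $\rho$ to $\mathcal{T}$. By the preceding paragraph and \eqref{plancherel},
\begin{equation}\label{rho-bounds}
\|\rho\|_{L_2}\leq CB,\qquad \|\rho\|_{L_1}\leq CB\kappa^{1/2},\qquad\text{where }B:=h^{\frac{3-d}{2}}\epsilon^{\frac12}.
\end{equation}
Draw $(\omega,b)$ from a probability density $\pi$ on $\mathcal{T}$, and let $Z(x)=(\rho/\pi)(\omega,b)\,\Lambda_h(\omega\cdot x-b)$. The average $S$ of $n$ independent copies of $Z$ lies in $\Sigma_{3n}^1$, and $\E S=v$ on $\Omega$ by \eqref{hat-representation}. By Bernstein's inequality, for each $x\in\Omega$ and $t>0$ we have, with probability at least $1-2e^{-t}$,
\begin{equation}\label{bernstein}
|S(x)-v(x)|\leq C\Big(\sqrt{t\,\E Z(x)^2/n}+t\sup|Z|/n\Big).
\end{equation}

First take $\pi$ proportional to $\rho^2+B^2$. Then $|\rho|/\pi\leq CB$ and $\rho^2/\pi\leq CB^2$. Hence $|Z|\leq CB/h$ and $\E Z(x)^2\leq CB^2/h$, and both $S$ and $v$ are $CBh^{-2}$-Lipschitz on $\Omega$. Apply \eqref{bernstein} with $t=C\log n$ at every point of an $n^{-3}$-net of $\Omega$. Since $nh\geq1$, some realization has uniform error at most $CB(nh)^{-1/2}\log n$. This is \eqref{b3}.

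Next take $\pi=|\rho|/\|\rho\|_{L_1}$. Then $|Z|\leq\|\rho\|_{L_1}/h$ and
\[
\E Z(x)^2\leq h^{-1}\|\rho\|_{L_1}\,\cR^*(|\rho|*\Lambda_h)(x).
\]
Use \eqref{bernstein} to bound $\E|S(x)-v(x)|^{2d+2}$, integrate over $\Omega$, and apply \eqref{oberlin-stein}. With $q=(d+1)/d$ we obtain
\[
e_{2d+2}\leq C(nh)^{-1/2}\big(\|\rho\|_{L_1}\|\rho\|_{L_q}\big)^{1/2}+C(nh)^{-1}\|\rho\|_{L_1}.
\]
The first term dominates the second. By \eqref{rho-bounds} and H\"older's inequality, $\|\rho\|_{L_1}\|\rho\|_{L_q}\leq CB^2\kappa^{1/q}$. This proves \eqref{b4}.

It remains to combine the four bounds. If $d=2$, the geometric mean of \eqref{b3} and of \eqref{b2} with the factor $n^{-1/d}$ gives $e_\infty\leq Cn^{-7/8}\log n$.

If $d\geq3$, take the geometric mean of \eqref{b3} and of \eqref{b2} with the factor $h$, using the weights $2/d$ and $1-2/d$. The powers of $h$ cancel. Together with \eqref{b1} this gives
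\[
e_\infty\leq C\min\Big\{\epsilon,\ \epsilon^{\frac{3-d}{2}}n^{-\frac{(d+2)(d-1)}{2d^2}}\Big\}\log n\leq Cn^{-\frac{d+2}{d^2}}\log n.
\]
For $d=3$ the exponent is $5/9=\gamma_p$.

Finally let $d\geq4$ and $p\leq2d+2$. Put
\[
\tau=\frac1{\gamma_p}-2=\frac{d^2-3d-1}{d+1+(d-1)/p}>0,\qquad \vartheta=\frac{1+\tau(1-1/p)}{d}.
\]
Then $(d+1)\vartheta=d-2-2\tau/p$, so $0<\vartheta<d/(d+1)$. Write $D=\epsilon^{1-1/p}h^{2/p}$. A geometric mean of \eqref{b3} and \eqref{b4} gives
\[
e_p\leq Cn^{-1/2}h^{1-d/2}\epsilon^{1/2}\kappa^{\vartheta/2}\log n=Cn^{-1/2}D^{-\tau/2}\log n.
\]
We also have $e_p\leq CD$ by \eqref{b1}, and $\min\{D,n^{-1/2}D^{-\tau/2}\}\leq n^{-1/(\tau+2)}=n^{-\gamma_p}$.
\end{proof}

\section{Approximation Lower Bounds for Convex Functions}\label{sec-lower}
In this section $s=k+(d+1)/2$, and $O(h^\infty)$ denotes a quantity bounded by $C_Kh^K$ for every $K$. We begin with a single spherical shell. Fix a non-zero, real, even function $\varphi$ with $\hat\varphi\in C_c^\infty(\{1<|t|<2\})$. For $0<h\leq r\leq1$ let
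\[
\varphi_{r,h}(b)=\varphi\Big(\frac{b-r}{h}\Big)+\varphi\Big(\frac{b+r}{h}\Big),
\]
which we regard as a function on $S^{d-1}\times\R$ that does not depend on $\omega$.

\begin{lemma}\label{lem-shell}
We have $\cR^*\varphi_{r,h}(x)=U(|x|)$, where $U$ is smooth and even, and for $t\geq0$ and all $j,K$,
\[
|U^{(j)}(t)|\leq C_{j,K}\,h^{-j}(h/r)^{\frac{d-1}{2}}(1+|t-r|/h)^{-K}.
\]
\end{lemma}
\begin{proof}
We have $\int_{S^{d-1}}e^{i\tau\omega_1}d\omega=\sum_\pm e^{\pm i\tau}a_\pm(\tau)$ with $|a_\pm^{(j)}(\tau)|\leq C_j(1+|\tau|)^{-(d-1)/2-j}$; see \cite[Section 1.2]{Sogge}. The two terms of $\varphi_{r,h}$ contribute equally to $U$, so
\[
U(t)=\frac1\pi\sum_\pm\int\hat\varphi(\xi)\,a_\pm(\xi t/h)\,e^{i\xi(\pm t-r)/h}\,d\xi.
\]
Repeated integration by parts bounds $|U^{(j)}(t)|$ by $C_{j,K}h^{-j}(1+t/h)^{-(d-1)/2}(1+|t-r|/h)^{-K}$. Now use $r/h\leq(1+t/h)(1+|t-r|/h)$ and increase $K$.
\end{proof}

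Define
\begin{equation}
a=rh\,(r/h)^{\frac{d-1}{2}},\qquad u_0=a\,\cR^*\varphi_{r,h},\qquad Q(x)=a\int_0^{|x|}(|x|-t)\,|U''(t)|\,dt.
\end{equation}
The radial profiles of $Q$ and $Q\pm u_0$ are convex and have derivative zero at the origin. By Lemma \ref{lem-shell}, $a\int_0^\infty|U''|\leq Cr$. Hence
\begin{equation}\label{shell-convex}
Q\text{ and }Q\pm u_0\text{ are convex and $Cr$-Lipschitz on }\R^d.
\end{equation}
Next let $\mu_0=h^{k+1}\varphi_{r,h}^{(k+1)}$. It satisfies \eqref{parity}, and the remark after Lemma \ref{lem-range} applies to it. We have $\psi_{\mu_0}=h^{-d-k}\cR^*\tilde\varphi_{r,h}$, where $\tilde\varphi=H_d\varphi^{(2k+2)}$ has the same properties as $\varphi$. Lemma \ref{lem-shell} therefore gives
\begin{equation}\label{shell-L1}
\|\psi_{\mu_0}\|_{L_1(\R^d)}\leq Ch^{-d-k}(h/r)^{\frac{d-1}{2}}r^{d-1}h=Ch^{1-s}r^{\frac{d-1}{2}}.
\end{equation}

\begin{proof}[Proof of the second half of Theorem \ref{thm-variation}]
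Take $k=1$, $r=1/2$ and $h$ small, and put $\psi=\psi_{\mu_0}$. By \eqref{test-identities}, the integral of $\psi$ over $\R^d$ against any element of $\mathbb{P}_1^d$ is at most $\|\mu_0\|_{L_\infty}\leq C$ in absolute value, and
\[
\int\psi u_0\,dx=ah^{-2}\iint\mu_0^2\,db\,d\omega\eqsim h^{-\frac{d-1}{2}}.
\]
By Lemma \ref{lem-shell}, restricting these integrals to $\Omega$ changes them by $O(h^\infty)$. With \eqref{shell-L1} we obtain, for every $g$,
\[
h^{-\frac{d-1}{2}}\leq C\|g\|_{\cK{1}}+Ch^{-\frac{d+1}{2}}\|u_0-g\|_{L_\infty(\Omega)}.
\]
Suppose that each $f\in\cC$ is within $\epsilon$ of a function of variation norm at most $M$. By \eqref{shell-convex}, $u_0$ is then within $C\epsilon$ of a function of variation norm at most $C(M+1)$. Taking $h$ to be a large constant multiple of $\epsilon$ gives $M\geq c\,\epsilon^{-(d-1)/2}$ for small $\epsilon$.
\end{proof}

To bound the width from below we superpose many small shells. From now on $r$ is small and
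\[
h=r^d,\qquad \lambda=1/h.
\]
Let $z_1,\dots,z_N$ be the points of $10r\mathbb{Z}^d$ in $\B_{1/400}$, so that $N\eqsim1/h$. Given signs $\varsigma_\nu$ and points $x_\nu\in z_\nu+\B_r$, set
\begin{equation}
u(x)=\sum_\nu\varsigma_\nu u_0(x-x_\nu),\qquad \mu(\omega,b)=\sum_\nu\varsigma_\nu\mu_0(b-\omega\cdot x_\nu).
\end{equation}
On $|b|\geq1/4$, the function $\mu$ and each of its $b$-derivatives are $O(h^\infty)$ in $L_2$.

\begin{lemma}\label{lem-hard}
For $X=L_p(\Omega)$ or $W^1(L_2(\Omega))$ we have $E_{2n+1}^k(u)_X\leq CE_n^k(\cC)_X$. Moreover, the signs and points can be chosen so that
\begin{equation}\label{flat}
\|\mu\|_{L_2(S^{d-1}\times\R)}\eqsim1,\qquad \int_{S^{d-1}}\int_{-1}^1e^{|\mu|}\,db\,d\omega\leq C.
\end{equation}
\end{lemma}
\begin{proof}
Let $\chi\in C_c^\infty(\B_3)$ satisfy $0\leq\chi\leq1$ and $\chi=1$ on $\B_2$, and put $\tilde Q(x)=\chi(x/r)Q(x)$. By \eqref{shell-convex} and $Q(0)=0$, the function $\tilde Q$ is $Cr$-Lipschitz and satisfies $D^2\tilde Q\succeq-CI$. On $\B_{2r}$ the functions $\tilde Q\pm u_0$ are convex. Outside $\B_{2r}$ the first and second derivatives of $u_0$ are $O(h^\infty)$, by Lemma \ref{lem-shell} and $h/r\leq h^{1/2}$.

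The balls $x_\nu+\B_{3r}$ are disjoint. So for a large constant $C_1$ and
\[
\Theta(x)=C_1|x|^2+\sum_\nu\tilde Q(x-x_\nu),
\]
both $\Theta+u$ and $\Theta-u$ are convex and $C$-Lipschitz on $\Omega$. Since $u$ is half their difference and a constant costs one neuron, the first claim follows.

Now choose all the signs and points independently and uniformly at random. Then $\E\|\mu\|_{L_2}^2=N\|\mu_0\|_{L_2}^2\eqsim1$. For fixed $(\omega,b)$, the terms of $\mu(\omega,b)$ are independent, symmetric and uniformly bounded. Since the balls $z_\nu+\B_r$ are disjoint, the sum of their variances is at most
\[
Cr^{-d}\int_\Omega\mu_0(b-\omega\cdot x)^2dx\leq Cr^{-d}h=C.
\]
Using $\cosh t\leq1+Ct^2$ for bounded $t$, we get $\E e^{|\mu(\omega,b)|}\leq C$. In particular $\E\|\mu\|_{L_2}^4\leq C$. By the Paley--Zygmund inequality, $\|\mu\|_{L_2}\geq c$ with probability bounded away from zero. By Markov's inequality, the upper bounds in \eqref{flat} fail with smaller probability than this, once their constants are large.
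\end{proof}

We fix such a choice. The plan is to modify $\mu$ so that it vanishes at the parameters of a given network and satisfies the hypotheses of Lemma \ref{lem-range}. Since the weights are unrestricted, both conditions must hold exactly. The next lemma makes this possible, however the parameters cluster.

Give $\mathcal{X}=S^{d-1}\times(\R/2\pi\mathbb{Z})$ its uniform probability measure. The point $(\omega,\alpha)$ represents the hyperplane $\omega\cdot x=\cos\alpha$, which is unchanged by the involutions
\[
\iota_1(\omega,\alpha)=(\omega,-\alpha),\qquad \iota_2(\omega,\alpha)=(-\omega,\alpha+\pi).
\]
Let $\Pi_L$ be the span of the functions $Y(\omega)e^{ij\alpha}$, where $Y$ is a polynomial of degree at most $L$ and $|j|\leq L$.

\begin{lemma}\label{lem-cutoff}
Let $L\geq1$ be an integer, and let $\mathcal{Z}\subset\mathcal{X}$ be a finite set invariant under $\iota_1$ and $\iota_2$. There is an $m\in\Pi_{2L}$, invariant under $\iota_1$ and $\iota_2$, such that
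\[
0\leq m\leq1,\qquad m=0\ \text{on }\mathcal{Z},\qquad \int_{\mathcal{X}}(1-m)\leq C|\mathcal{Z}|L^{-d}.
\]
\end{lemma}
\begin{proof}
Let $D=\dim\Pi_L\eqsim L^d$. Choose an orthonormal basis $e_1,\dots,e_D$ of $\Pi_L$ whose first $D'$ elements span the subspace of functions vanishing on $\mathcal{Z}$. Then $D'\geq D-|\mathcal{Z}|$.

The sum of $|e_i|^2$ over an orthonormal basis of a subspace depends only on the subspace. Rotations of the two factors act transitively on $\mathcal{X}$ and preserve $\Pi_L$, so $\sum_{i\leq D}|e_i|^2\equiv D$. Hence $m=D^{-1}\sum_{i\leq D'}|e_i|^2$ has all the stated properties.
\end{proof}

\begin{proposition}\label{prop-test}
Let $r$ be sufficiently small. Suppose that $\eta:=nh^d\leq1$, and put $\delta=\eta^{1/2}\log(2/\eta)$. For every $f_n\in\Sigma_n^k$ there is a real function $G$, satisfying the hypotheses of Lemma \ref{lem-range}, such that $\int_\Omega\psi_Gf_n\,dx=0$ and
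\begin{equation}\label{G-close}
\big\||D_b|^\tau(G-\mu)\big\|_{L_2(S^{d-1}\times\R)}\leq Ch^{-\tau}\delta,\qquad 0\leq\tau\leq s.
\end{equation}
\end{proposition}
\begin{proof}
Let $\ell=d+k+3$. Let $\chi\in C_c^\infty(-1/2,1/2)$ be even and equal to $1$ on $[-1/4,1/4]$. Define a smooth function on $\mathcal{X}$ by
\[
\tilde\mu(\omega,\alpha)=\chi(\cos\alpha)\,|\sin\alpha|^{1-2\ell}\mu(\omega,\cos\alpha).
\]

We first locate its spectrum. The function $\mu$ is a superposition, of total mass $O(N)$, of the functions $e^{-it\omega\cdot x_\nu}e^{itb}$ with $\lambda\leq|t|\leq2\lambda$. We have $|x_\nu|\leq1/200$, so $|t\omega\cdot x_\nu|\leq\lambda/100$. Thus the Taylor polynomial of degree $\lfloor\lambda/10\rfloor$ approximates $e^{-it\omega\cdot x_\nu}$ to within $(e/10)^{\lambda/10}$.

On the support of $\chi(\cos\alpha)$ we have $\frac{\sqrt3}{2}\lambda\leq|t\sin\alpha|\leq2\lambda$. By repeated integration by parts, the $j$-th Fourier coefficient of $\chi(\cos\alpha)|\sin\alpha|^{1-2\ell}e^{it\cos\alpha}$ is at most $C_K(\lambda+|j|)^{-K}$ unless $\lambda/2\leq|j|\leq3\lambda$. Truncating both factors gives a function
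\[
\Gamma(\omega,\alpha)=\sum_{\lambda/2\leq|j|\leq3\lambda}Y_j(\omega)e^{ij\alpha},\qquad \deg Y_j\leq\lambda/10,
\]
such that $\Gamma-\tilde\mu$ and each of its $\alpha$-derivatives are $O(h^\infty)$. The function $\tilde\mu$ is real and satisfies $\tilde\mu\circ\iota_1=\tilde\mu$ and $\tilde\mu\circ\iota_2=(-1)^{k+1}\tilde\mu$. By averaging, we may assume that $\Gamma$ has these three properties too.

Let $\mathcal{Z}$ be the set of points of $\mathcal{X}$ representing those hyperplanes $\omega_i\cdot x+b_i=0$ of $f_n$, with $\omega_i\neq0$, which meet $\Omega$. Then $|\mathcal{Z}|\leq4n$. Take $m$ from Lemma \ref{lem-cutoff} with $L=\lfloor\lambda/20\rfloor$, and define
\[
G(\omega,\cos\alpha)=|\sin\alpha|^{2\ell-1}\,(m\Gamma)(\omega,\alpha),\qquad G(\omega,b)=0\ \text{for }|b|\geq1.
\]

We check the hypotheses of Lemma \ref{lem-range}. The product $m\Gamma$ has degree at most $\lambda/5$ in $\omega$, and its frequencies in $\alpha$ satisfy $2\lambda/5\leq|j|\leq4\lambda$. It is even in $\alpha$, so it is a polynomial in $\omega$ and $\cos\alpha$. Hence $G$ is $(1-b^2)_+^{\ell-1/2}$ times a polynomial, and in particular it is of class $C^{\ell-1}=C^{d+k+2}$. The symmetry under $\iota_2$ gives \eqref{parity}. For $0\leq j\leq\lambda/5$,
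\[
\int G(\omega,b)b^j\,db=\frac12\int_0^{2\pi}(m\Gamma)(\omega,\alpha)\sin^{2\ell}\alpha\,\cos^j\alpha\,d\alpha=0,
\]
because $2\ell+j<2\lambda/5$. So Lemma \ref{lem-range} applies.

After normalization, each neuron of $f_n$ is either constant or a multiple of $\sigma_k(\omega\cdot x-b)$ with $|\omega|=1$. In the second case $G(\omega,b)=0$, either because $|b|\geq1$ or because $m$ vanishes on $\mathcal{Z}$. Thus \eqref{test-identities} gives $\int_\Omega\psi_Gf_n\,dx=0$.

It remains to prove \eqref{G-close}. By \eqref{flat} we have $\int_{\mathcal{X}}e^{c|\tilde\mu|}\leq C$. With $T$ a large multiple of $\log(2/\eta)$, it follows that
\[
\|(1-m)\tilde\mu\|_{L_2(\mathcal{X})}^2\leq T^2\int_{\mathcal{X}}(1-m)+\int_{\{|\tilde\mu|>T\}}\tilde\mu^2\leq C\delta^2.
\]
Since $\eta\geq h^d$, errors of size $O(h^\infty)$ are at most $C\delta$. Write $m\Gamma-\tilde\mu=(m-1)\Gamma+(\Gamma-\tilde\mu)$. The first term has $L_2$ norm at most $C\delta$ and $\alpha$-frequencies at most $4\lambda$. Therefore
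\[
\|\partial_\alpha^i(m\Gamma-\tilde\mu)\|_{L_2(\mathcal{X})}\leq C\lambda^i\delta,\qquad 0\leq i\leq\ell-1.
\]
For $b=\cos\alpha$ with $0<\alpha<\pi$, we have $G-\chi\mu=(\sin\alpha)^{2\ell-1}(m\Gamma-\tilde\mu)$. Each application of $\partial_b=-(\sin\alpha)^{-1}\partial_\alpha$ lowers the power of $\sin\alpha$ by at most two. Hence $\|\partial_b^i(G-\chi\mu)\|_{L_2}\leq C\lambda^i\delta$ for $i\leq\ell-1$. The function $(1-\chi)\mu$ and its derivatives are $O(h^\infty)$ in $L_2$. This proves \eqref{G-close} for integers $\tau\leq\ell-1$, and interpolation gives the remaining values.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{thm-main} and \ref{thm-p}]
By Lemma \ref{lem-hard} and monotonicity in $n$, it suffices to bound $E_n^k(u)_X$ from below for large $n$, with $r$ chosen in terms of $n$. Let $f_n\in\Sigma_n^k$ and take $G$ from Proposition \ref{prop-test}. Assume that $\eta=nr^{d^2}\leq\eta_0$, where $\eta_0$ is a small constant. By \eqref{test-identities}, integration by parts, \eqref{flat} and \eqref{G-close},
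\begin{equation}\label{pairing}
\begin{split}
\Big|\int_\Omega\psi_G(u-f_n)\,dx\Big|&=ah^{-k-1}\Big|\iint G\mu\,db\,d\omega\Big|\\
&\geq ah^{-k-1}\|\mu\|_{L_2}\big(\|\mu\|_{L_2}-C\delta\big)\geq c\,h^{-s}r^{\frac{3d+1}{2}}.
\end{split}
\end{equation}
In the last step we used $ah^{s-k-1}=r^{(d+1)/2}h=r^{(3d+1)/2}$.

We now bound the dual norms of $\psi_G=\psi_\mu+\psi_{G-\mu}$. The $b$-frequencies of $\mu$ are comparable to $1/h$. So \eqref{plancherel}, \eqref{flat} and \eqref{G-close} give
\[
\|\psi_\mu\|_{L_2}\leq Ch^{-s},\qquad \|\psi_{G-\mu}\|_{L_2}\leq Ch^{-s}\delta,\qquad \big\||D|^{-1}\psi_G\big\|_{L_2}\leq Ch^{1-s}.
\]
Summing \eqref{shell-L1} over the $N$ shells gives $\|\psi_\mu\|_{L_1}\leq Ch^{-s}r^{(d-1)/2}$. For $2\leq p\leq\infty$ and the conjugate exponent $p'$, H\"older's inequality now yields
\[
\|\psi_G\|_{L_{p'}(\Omega)}\leq Ch^{-s}\big(r^{(d-1)(\frac12-\frac1p)}+\delta\big).
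\]
Insert these bounds into \eqref{pairing}. For the Sobolev norm we first extend $u-f_n$ from $\Omega$ to $\R^d$, which is permissible because $\psi_G$ is supported in $\overline\Omega$. We obtain
\begin{equation}\label{final-lower}
\|u-f_n\|_{L_p(\Omega)}\geq\frac{c\,r^{\frac{3d+1}{2}}}{r^{(d-1)(\frac12-\frac1p)}+\delta},\qquad \|u-f_n\|_{W^1(L_2(\Omega))}\geq c\,r^{\frac{d+1}{2}}.
\end{equation}

Choose $r$ so that $nr^{d^2}=\eta_0$. Then \eqref{final-lower} proves both lower bounds in Theorem \ref{thm-main}. It also proves the lower bound in Theorem \ref{thm-p} for $d\leq3$, without the logarithm.

For $d\geq4$ and $p>2$, choose $r$ instead so that $nr^{d^2}=\eta_0r^{(d-1)(1-2/p)}$. Then
\[
n\eqsim r^{-(d^2-d+1+2(d-1)/p)},\qquad \delta\leq Cr^{(d-1)(\frac12-\frac1p)}\log n.
\]
The first bound in \eqref{final-lower} is now at least $c\,r^{d+1+(d-1)/p}/\log n\eqsim n^{-\gamma_p}/\log n$.
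\end{proof}

\section{Conclusion}\label{sec-conclusion}
We have found the exact order of approximation of convex Lipschitz functions by shallow ReLU$^k$ networks in $L_2$ and in $W^1(L_2)$, for all $d\geq2$ and $k\geq1$, and the exact variation norm cost of uniform approximation by ReLU networks. The bound on the Monge--Amp\`ere mass makes convex functions easier to approximate than their $L_2$-Sobolev regularity suggests. Curved kinks make them harder than their metric entropy suggests, and no choice of weights or of $k$ removes this loss.

Three questions remain open. The first is the exponent for $d\geq4$ and $p>2d+2$, including the uniform norm. The second is whether the logarithmic factors in Theorem \ref{thm-p} are needed. The third is the range $1\leq p<2$, where the upper bound of Theorem \ref{thm-main} still holds but our test functions give no matching lower bound.

\end{document}
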